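\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Q{\mathbb{Q}}
\def\Dc{\mathcal{D}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Lc{\mathcal{L}}
\def\Mc{\mathcal{M}}
\def\Vc{\mathcal{V}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A sharp computational threshold for the indifference price of granular books with many independent defaults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of the exponential utility indifference price in a market with $n$ independent default times, each of which may induce a jump in one stock with constant coefficients. The claim is a book of contracts. Each contract involves a bounded number of names, and the gross exposure to each name is bounded. The value function solves a system of $2^n$ equations. We define an index $\alpha$ of the book, which weights its cross exposures by the maximal curvature of the \emph{single default} indifference price. We prove that $\alpha=1$ is a sharp threshold for \emph{granular} books, that is, books whose individual cross exposures are small. For sufficiently granular books with $\alpha\le\alpha_0<1$, a deterministic algorithm computes the price within $\varepsilon$ in time $(n/\varepsilon)^{O(\log\Delta)}$, where $\Delta$ bounds the number of contracts per name. If the bound on $\alpha$ is any number larger than $1$, then for every rational choice of the coefficients it is NP-hard to approximate the price within a small multiple of $n$, even for arbitrarily granular books with bounded $\Delta$. Under a stronger explicit condition, the algorithm needs no granularity and extends to coupons and to symmetric default contagion.
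\end{abstract}

\noindent\textbf{MSC Classification (2020):} 91G40, 93E20, 68Q17, 68W25.

\section{Introduction}

This paper is about the cost of computing an indifference price when the number $n$ of default times is large. An investor with exponential utility trades $n$ defaultable stocks, and $X^\pi_T$ denotes the gain of a strategy $\pi$. The buying price of a claim $\xi$, in the sense of Hodges and Neuberger \cite{HN}, is
\begin{equation}\label{price}
p(\xi)=\frac1\gamma\log\frac{\inf_\pi\E[\exp(-\gamma X^\pi_T)]}{\inf_\pi\E[\exp(-\gamma(X^\pi_T+\xi))]},
\end{equation}
where $\gamma$ is the risk aversion. This price is not additive, so a book of credit derivatives cannot be priced contract by contract.

For one default time, Lim and Quenez \cite{LQ} characterize the two value functions in \eqref{price} by backward stochastic differential equations (BSDEs). For bounded coefficients they approximate them by Lipschitz BSDEs, with numerical computation as a stated goal. Related equations are studied by Becherer \cite{Be} and Morlais \cite{Mo}. It is pointed out in \cite{LQ} that the characterization extends to several defaults. We ask whether the possibility of computing the price extends too. Two general approaches are available.
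\begin{itemize}
\item One can \emph{decompose the problem along the default scenarios}, as in Jiao, Kharroubi and Pham \cite{JKP}. With constant coefficients this gives one differential equation for each of the $2^n$ default states. Sircar and Zariphopoulou \cite{SZ} reduce a system of this type by assuming symmetry between the names.
\item One can use \emph{nonlinear Monte Carlo methods}. Multilevel Picard schemes have polynomial cost in the dimension when the Lipschitz constants of the nonlinearity stay bounded \cite{HJW,HJK}. The nested estimator of Syed and Wang \cite{SW} has the optimal rate in the accuracy, with a cost exponential in the depth. For a large book, however, the Lipschitz constant of the driver, the number of defaults and the range of the claim are all of order $n$.
\end{itemize}

We consider $n$ independent markets of the type studied in \cite{LQ}, with constant coefficients that may differ from name to name. The claim is a sum of contracts on boundedly many names each, with bounded gross exposure per name. We measure payoffs in units of $1/\gamma$. Let $\Gamma_{ij}$ be the largest change that the default of $i$ can cause in the exposure of the book to the default of $j$. Let $\chi_j$ be the maximal curvature, with respect to the quantity, of the indifference price of a digital on the default of $j$ alone. This number is given by the single default equation. We set
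\[
\alpha(\xi)=\max_i\sum_{j}\Gamma_{ij}\chi_j .
\]
Our main result is that $\alpha=1$ is the exact boundary of tractability for granular books.
\begin{itemize}
\item If $\alpha(\xi)\le\alpha_0<1$ and each $\Gamma_{ij}$ is below a small constant, the price is computable within $\varepsilon$ in time $(n/\varepsilon)^{O(\log\Delta)}$, where $\Delta$ bounds the number of contracts per name (Theorem \ref{algo}). This is polynomial for bounded $\Delta$ and quasi-polynomial in the size of the book in general. The error is absolute, although the price is typically of order $n$.
\item For all rational coefficients and every $\alpha_1>1$, it is NP-hard to approximate the price of books with $\alpha(\xi)\le\alpha_1$ within a small multiple of $n$. This holds for arbitrarily small $\Gamma_{ij}$ and bounded $\Delta$ (Theorem \ref{hard}).
\end{itemize}
Granularity can be dropped from the first statement if $\chi_j$ is replaced by an explicit upper bound. This bound is asymptotically exact when the volatility of the stock is small compared with its jump. The constants in the running time are not optimized, and we make no claim about practical performance.

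The closest earlier results concern the case where the stocks do not jump, so that nothing can be hedged. The price is then $-\log\E[e^{-\xi}]$, the free energy of a spin system. We have $\chi_j=1/4$, and our condition is a form of Dobrushin's condition \cite{Do}. Sharp computational thresholds for pair interactions are known from Weitz \cite{We}, Sinclair, Srivastava and Thurley \cite{SST}, and Sly and Sun \cite{SS}; see also Barvinok and Barvinok \cite{BB}. The location of the threshold is not new in that case. With hedging, the price is the value of a dynamic control problem. The interaction in the pricing measure then contains the gains of the unknown optimal strategy, and these results do not apply. For large convex control problems with diffusions, Jackson and Lacker \cite{JL} bound the loss of distributed strategies, but for a given problem this loss cannot be made arbitrarily small.

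The core of our proof is an estimate on the second differences of the value function, uniform in $n$ and valid up to the threshold. It uses a matrix supersolution built from the single default prices. We then show that this real estimate forces analyticity in a complex domain that does not depend on $n$. This step adapts the majorant method of Brydges and Kennedy \cite{BK} and the principle that analyticity persists while a low order norm stays bounded \cite{BaBe}. The passage from analyticity to an algorithm is the interpolation method of Barvinok \cite{Ba}, with the enumeration idea of Patel and Regts \cite{PR}. Reductions from the maximum cut problem through blocks with two phases are standard for spin systems \cite{SS,GKK}. Here we must also show that dynamic hedging preserves the two phases.

Section 2 presents the model. Sections 3 and 4 contain the two estimates on the value function. Sections 5 and 6 treat the indifference price below and above the threshold. Section 7 extends the explicit criterion to coupons and contagion.

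\section{The market model}

Fix $\bar T>0$ and a compact set $\Theta$ of quadruples $\theta=(\lambda,\mu,\sigma,\beta)$ with $\lambda>0$, $\sigma>0$ and $\beta>-1$. Each name $j\in\{1,\dots,n\}$ has coefficients $\theta_j\in\Theta$, a Brownian motion $W^j$ and an exponential default time $\tau_j$ of rate $\lambda_j$. All the $W^j$ and $\tau_j$ are independent. We put $N^j_t=\mathbf 1_{\tau_j\le t}$ and use the completed filtration of $(W,N)$. The interest rate is zero, and the stocks satisfy
\[
dS^j_t=S^j_{t^-}\big(\mu_jdt+\sigma_jdW^j_t+\beta_jdN^j_t\big).
\]
A strategy is a bounded predictable process $\pi$ in $\R^n$, with no common bound imposed. Its gain is $X^\pi=\sum_j\int\pi^jdS^j/S^j_-$. A claim with maturity $T\le\bar T$ is a function $\xi$ on $\{0,1\}^n$, evaluated at $N_T$. Replacing $\xi$ and $\pi$ by $\gamma\xi$ and $\gamma\pi$, we assume that $\gamma=1$.

For $x\in\{0,1\}^n$ and a set $\Lambda$ of names, $x^{\Lambda\to0}$ and $x^{\Lambda\to1}$ are obtained by setting the coordinates in $\Lambda$ to $0$ and to $1$. We write
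\[
D_jf(x)=f(x^{j\to1})-f(x^{j\to0}),\qquad D_\Lambda=\prod_{j\in\Lambda}D_j .
\]
The function $D_jf$ does not depend on $x_j$, and $(1-x_j)D_jf(x)=f(x^{j\to1})-f(x)$. For a matrix $K$ with nonnegative entries, $\|K\|$ is the largest row sum and $\max K$ is the largest entry. Thus $\max(KK')\le\|K\|\max K'$. Inequalities between matrices are entrywise.

We use the following maximum principle on the cube and on its faces.

\begin{Lemma}\label{mp}
Let $f(t,x)$ be $C^1$ in $t$. Suppose that $\partial_tf\le\sum_k(1-x_k)a_kD_kf-a_0f+g(t)$, where $a_k(t,x)\ge0$, $a_0(t,x)\ge0$, and $g\ge0$ is continuous. Then
\[
\max_xf(t,x)^+\le\max_xf(0,x)^++\int_0^tg .
\]
\end{Lemma}

\begin{proof}
At a point where $f(t,\cdot)$ has a nonnegative maximum, $\partial_tf\le g(t)$. Hence the right derivative of $\max_xf^+$ is at most $g$.
\end{proof}

\subsection{The value function}

For $\theta\in\Theta$, define
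\[
h(u)=\max_{\pi\in\R}\Big\{\pi\mu-\frac12\sigma^2\pi^2+\lambda\big(1-e^{-u-\pi\beta}\big)\Big\}-\frac{\mu^2}{2\sigma^2}.
\]
The maximum is attained at $\pi=(\mu+\beta q)/\sigma^2$, where $q>0$ is the solution of $\log(q/\lambda)+\beta(\mu+\beta q)/\sigma^2=-u$. A direct computation gives
\begin{equation}\label{h}
h=\lambda-q-\frac{\beta^2q^2}{2\sigma^2},\qquad h'=q,\qquad c:=-h''=\frac{q}{1+\beta^2q/\sigma^2}.
\end{equation}
So $h$ is increasing, concave, and real analytic in $(\theta,u)$. Let $u(t,\phi)$ solve
\begin{equation}\label{flow}
\partial_tu=-h(u),\qquad u(0,\phi)=\phi .
\end{equation}
As $h$ is increasing, the solution is global and $|u(t,\phi)|\le|\phi|+t|h(0)|$. An index $j$ refers to the coefficients $\theta_j$.

The next statement is the form taken in our model by the BSDE of \cite{LQ}, after a logarithmic change of variable. The first argument of $Y$ is the time to maturity.

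\begin{Proposition}[Characterization of the value function]\label{verif}
The system
\begin{equation}\label{hjb}
\partial_tY(t,x)=\sum_k(1-x_k)\,h_k\big(D_kY(t,x)\big),\qquad Y(0,\cdot)=\xi,
\end{equation}
has a unique global solution $Y=Y^\xi$. The functions $U_j=D_jY$ satisfy
\begin{equation}\label{first}
u_j(t,\min D_j\xi)\le U_j(t,x)\le u_j(t,\max D_j\xi).
\end{equation}
We have $p(\xi)=Y^\xi(T,0)-Y^0(T,0)$, and an optimal strategy is
\[
\hat\pi^j_t=\sigma_j^{-2}\Big(\mu_j+\beta_j(1-N^j_{t^-})\,h_j'\big(U_j(T-t,N_{t^-})\big)\Big).
\]
\end{Proposition}

\begin{proof}
Apply $D_j$ to \eqref{hjb}. The mean value theorem gives
\begin{equation}\label{U}
\partial_tU_j=\sum_{k\ne j}(1-x_k)\,q_k^{(j)}D_kU_j-h_j(U_j),
\end{equation}
where $q^{(j)}_k>0$ is a value of $h'_k$ between $U_k(t,x^{j\to0})$ and $U_k(t,x^{j\to1})$. Lemma \ref{mp}, applied to the differences in \eqref{first}, proves \eqref{first}. Hence the local solution does not explode.

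Put $J_t=\exp\big(-Y(T-t,N_t)-(T-t)\sum_j\mu_j^2/2\sigma_j^2\big)$. By It\^o's formula and the definition of $h_j$, the drift of $e^{-X^\pi}J$ is nonnegative for every $\pi$ and zero for the bounded strategy $\hat\pi$. For a bounded strategy, $\sup_te^{-X^\pi_t}$ is integrable. So $e^{-X^\pi}J$ is a submartingale, and a martingale for $\hat\pi$. Thus $J_0=\inf_\pi\E[e^{-X^\pi_T-\xi}]$.
\end{proof}

If $\xi$ and $\xi'$ depend on disjoint sets of names, the variables separate in \eqref{hjb}. Hence
\begin{equation}\label{add}
p(\xi+\xi')=p(\xi)+p(\xi'),
\end{equation}
and $p(\xi)$ can be computed in the market formed by the names on which $\xi$ depends.

\subsection{The case of one default}

For $n=1$ and $\xi(x)=\phi x$, we have $U_1=u(t,\phi)$. The price of $\phi$ default digitals with maturity $t$ is therefore
\[
P(t,\phi)=\phi-u(t,\phi)+u(t,0).
\]
Put $s=\partial_\phi u$ and $w=\partial^2_\phi u=-\partial_\phi^2P$. With $q$ and $c$ evaluated at $u(t,\phi)$,
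\begin{equation}\label{sw}
\partial_ts=-qs,\qquad\partial_tw=-qw+cs^2,\qquad s(0,\phi)=1,\qquad w(0,\phi)=0 .
\end{equation}
We define the \emph{curvature} $\chi$ of the name, and an explicit bound $\bar\chi$, by
\[
\chi=\sup_{t\le\bar T,\ \phi\in\R}\big(-\partial_\phi^2P(t,\phi)\big),\qquad\bar\chi=\frac{\sigma^2\bar T}{\beta^2}.
\]

\begin{Lemma}\label{chi}
We have $w\ge0$ and $0<\chi\le\min(1/4,\bar\chi)$. If $\beta=0$, then $\chi=1/4$. If $\sigma/\beta\to0$ with $\lambda$ and $\bar T$ fixed, then $\chi/\bar\chi\to1$.
\end{Lemma}

\begin{proof}
Put $\epsilon=\sigma^2/\beta^2$. By \eqref{h}, $0<c\le\min(q,\epsilon)$. The function $s(1-s)$ solves the equation of $w$ with $c$ replaced by $q$. Hence $0<w\le\min(s(1-s),\epsilon t)$ for $t>0$. If $\beta=0$, then $P=-\log(e^{-\lambda t}+(1-e^{-\lambda t})e^{-\phi})$, whose maximal curvature is $1/4$.

For the last claim, choose $\phi$ so that $q=\sqrt\epsilon$ at $t=0$. Along \eqref{flow}, $|\partial_tq|=c|h|\le\epsilon(\lambda+q)+q^2/2$. So $q=\sqrt\epsilon+O(\epsilon)$ on $[0,\bar T]$. Then $s\to1$ and $c/\epsilon\to1$ uniformly, and $w(\bar T,\phi)\sim\epsilon\bar T$.
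\end{proof}

\subsection{Books of contracts}

Fix an integer $r\ge2$ and a number $b>0$.

\begin{Definition}
A \emph{book} is a claim $\xi=\sum_{e\in\Ec}\xi_e$. Each contract $\xi_e$ is a function of a nonempty set of at most $r$ names, and we write $j\in e$ for these names. We require the bound $\sum_{e\ni j}\|\xi_e\|_\infty\le b$ on the gross exposure to each name. The book has \emph{degree} $\Delta\ge2$ if every name belongs to at most $\Delta$ contracts. Its \emph{cross exposures} are $\Gamma_{ij}=\|D_iD_j\xi\|_\infty$, so that $\Gamma_{ii}=0$. We set
\[
\alpha(\xi)=\max_i\sum_j\Gamma_{ij}\chi_j,\qquad\bar\alpha(\xi)=\max_i\sum_j\Gamma_{ij}\bar\chi_j,\qquad\eta(\xi)=\max\Gamma .
\]
\end{Definition}

For example, protection on name $i$ bought from counterparty $j$ pays $a_{ij}x_i(1-x_j)$. For a book of such contracts, $\Gamma_{ij}=|a_{ij}+a_{ji}|$.

Every book satisfies $|D_j\xi|\le2b$ and $\|\Gamma\|\le4rb$. By \eqref{first}, all the $U_j$ take their values in the fixed interval
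\[
\mathcal I=[-b_0,b_0],\qquad b_0=2b+\bar T\max_{\Theta}|h(0)| .
\]
In Sections 3 to 5 we also fix $\alpha_0<1$. The constants $C$, and those in $O(\cdot)$, depend only on $\Theta,\bar T,r,b,\alpha_0$. In particular they do not depend on $n$ or $\Delta$.

\section{Below the threshold: cross exposures of the value function}

Put $V_{ij}=D_iD_jY$ and $A_{ij}(t)=\max_{t'\le t,\,x}|V_{ij}(t',x)|$. The matrix $A(t)$ is symmetric and continuous in $t$, and $A(0)=\Gamma$. For $i\ne j$ it suffices to study $V_{ij}$ on the face $F_{ij}=\{x:x_i=x_j=0\}$.

\begin{Lemma}\label{second}
For $i\ne j$ and $x\in F_{ij}$,
\begin{equation}\label{V}
(\partial_t-\Lc+\tilde q_i+\tilde q_j)V_{ij}=-\sum_{k\ne i,j}(1-x_k)\tilde c_kV_{ik}V_{jk},\qquad\Lc=\sum_{k\ne i,j}(1-x_k)\tilde q_kD_k .
\end{equation}
Here $\tilde q_k$ and $\tilde c_k$ depend on $(i,j,t,x)$. They are values of $h'_k$ and $-h''_k$ at points within $2\max A(t)$ of $U_k(t,x)$.
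\end{Lemma}

\begin{proof}
Apply $D_iD_j$ to \eqref{hjb}. The term $k=i$ gives $-D_j[h_i(U_i)]=-\tilde q_iV_{ij}$, and the term $k=j$ is symmetric. For $k\ne i,j$, let $u_{00},u_{10},u_{01},u_{11}$ be the values of $U_k$ as $(x_i,x_j)$ varies, and let $\hat u=u_{10}+u_{01}-u_{00}$. Then
\[
D_iD_j[h_k(U_k)]=\big[h_k(u_{11})-h_k(\hat u)\big]+\big[h_k(\hat u)-h_k(u_{10})-h_k(u_{01})+h_k(u_{00})\big].
\]
The first bracket is $\tilde q_kD_kV_{ij}$. The second one is $-\tilde c_k(u_{10}-u_{00})(u_{01}-u_{00})=-\tilde c_kV_{ik}V_{jk}$.
\end{proof}

If $\tilde c_k\le\bar c_k$ for all $k$, Lemma \ref{mp} gives
\begin{equation}\label{riccati}
A(t)\le\Gamma+\int_0^tA(t')\diag(\bar c_k)A(t')\,dt' .
\end{equation}
We may take $\bar c_k=C$, or $\bar c_k=\sigma_k^2/\beta_k^2$. This inequality ignores the fact that a name stops contributing once it has defaulted. To reach the threshold we need a bound that depends on the state.

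\begin{Proposition}\label{key}
There are constants $\eta_0>0$ and $R$ such that $\|A(T)\|\le R$ for every book that satisfies one of the following conditions:
\begin{itemize}
\item[(a)] $\alpha(\xi)\le\alpha_0$ and $\eta(\xi)\le\eta_0$;
\item[(b)] all the $\beta_j$ are nonzero and $\bar\alpha(\xi)\le\alpha_0$.
\end{itemize}
\end{Proposition}

\begin{proof}
In case (b), take $\bar c_k=\sigma_k^2/\beta_k^2$. The matrix $\bar A(t)=\sum_{m\ge0}(t\,\Gamma\diag(\bar c_k))^m\Gamma$ satisfies \eqref{riccati} with equality. Gronwall's lemma, applied to the largest entry of $(A-\bar A)^+$, gives $A\le\bar A$. Hence $\|A(T)\|\le4rb/(1-\alpha_0)$.

We turn to case (a), and write $\eta\le1$ for $\eta_0$. Put
\[
\alpha'=\frac{1+\alpha_0}2,\qquad R_0=\frac{4rb+1}{1-\alpha'},\qquad R=R_0+1 .
\]
Let $t^*$ be the largest $t\le T$ with $\|A(t)\|\le R$. We work on $[0,t^*]$ and show that $\|A(t^*)\|\le R_0$ if $\eta$ is small. By continuity this forces $t^*=T$. By \eqref{riccati} and Gronwall's lemma,
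\begin{equation}\label{small}
\max A(t^*)\le C\eta .
\end{equation}
Put $q_k=h_k'(U_k)$ and $c_k=-h_k''(U_k)$. By \eqref{small}, the coefficients $q_k^{(j)}$ and $\tilde q_k$ equal $q_k+O(\eta)$, and $\tilde c_k=c_k+O(\eta)$. From now on $A$ stands for $A(t^*)$, and $B=I+A$.

\medskip\noindent\textbf{Step 1: Comparison with the single default problems.}
By \eqref{first}, there is a unique $\Phi_k(t,x)\in[-2b,2b]$ such that $U_k(t,x)=u_k(t,\Phi_k(t,x))$. It is the number of digitals on name $k$ that would call for the same position in stock $k$ as the whole book. It does not depend on $x_k$. Define
\[
s_k=\partial_\phi u_k(t,\Phi_k),\qquad w_k=\partial_\phi^2u_k(t,\Phi_k),\qquad v_k=(1-x_k)w_k .
\]
The function $u$ is smooth in $(\theta,t,\phi)$, and $\partial_\phi u>0$. By compactness,
\begin{equation}\label{lip}
1/C\le s_k\le1,\qquad0\le v_k\le\chi_k,\qquad|D_ls_k|\le CA_{kl},\qquad|D_lv_k|\le CB_{kl}.
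\end{equation}

Fix $i\ne j$, and let $\Dc=\partial_t-\Lc$ be the operator of \eqref{V} on $F_{ij}$. We compare $\Lc U_k$ with the sum in the equation \eqref{U} for $U_k$. The rates differ by $O(\eta)$, and $\sum_l|D_lU_k|\le R$. The terms $l=i,j$, which are absent from $\Lc$, are $O(\eta)$. Hence
\[
\Dc U_k=-h_k(U_k)+O(\eta)\qquad\text{for every }k.
\]
Let $f$ be $\partial_\phi u_k$ or $\partial^2_\phi u_k$, and define $g$ by $g(t,u_k(t,\phi))=f(t,\phi)$. Then $\partial_tg-h_k\partial_ug=\partial_tf$. Taylor's formula gives
\[
\Dc[g(t,U_k)]=\partial_tg+\partial_ug\,\Dc U_k+O\Big(\sum_lA_{kl}^2\Big)=\partial_tf(t,\Phi_k)+O(\eta).
\]
By \eqref{sw}, we obtain $\Dc w_k=-q_kw_k+c_ks_k^2+O(\eta)$ and
\begin{equation}\label{Ds}
\Dc s_k=-q_ks_k+O(\eta).
\end{equation}
For $k\ne i,j$ we have $\Dc v_k=(1-x_k)(\Dc w_k+\tilde q_kw_k)$. Therefore
\begin{equation}\label{Dv}
\Dc v_k=(1-x_k)c_ks_k^2+O(\eta)\quad(k\ne i,j),\qquad\Dc v_i=O(1),\qquad\Dc v_j=O(1).
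\end{equation}

\medskip\noindent\textbf{Step 2: A matrix that absorbs the errors.}
Let $K(t)$ solve
\[
K'=\sqrt\eta\,(H+HB^2H),\qquad K(0)=\Gamma,\qquad\text{where }H=\sum_{m\ge0}\big(K\diag(\chi_k)\big)^mK .
\]
The matrices $K$ and $H$ are symmetric, nonnegative and nondecreasing in $t$. As long as $\|K\|\le4rb+1$ and $\|K\diag(\chi_k)\|\le\alpha'$, we have
\[
\|H\|\le R_0,\qquad\max H\le C\max K,\qquad\|K'\|\le C\sqrt\eta,\qquad\max K'\le C\max K .
\]
For small $\eta$, the solution therefore exists and satisfies these bounds on $[0,t^*]$. By Gronwall's lemma, $\max H\le C\eta$. We write $E=H+HB^2H$ and note that $H+H^2\le E$.

\medskip\noindent\textbf{Step 3: The supersolution.}
With $v=\diag(v_k)$, put
\[
G(t,x)=\sum_{m\ge0}(Kv)^mK,\qquad\bar V_{ij}=s_is_jG_{ij}.
\]
The matrix $G$ is symmetric, and $0\le G\le H$. Differentiating the series gives
\[
\partial_tG\ge G(\partial_tv)G+K'.
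\]
Suppose that $x_l=0$, and write $\delta=D_lv$ and $G^l=G(t,x^{l\to1})$. The resolvent identity $G^l-G=G\delta G^l$ yields
\[
D_lG=G\delta G+G\delta G\delta G^l .
\]
We bound the middle factor $G$ of the last term by $\max H$ and use \eqref{lip}. This gives
\[
\big|(G\delta G\delta G^l)_{ij}\big|\le C\eta\,(HB)_{il}(BH)_{lj}.
\]
The sum of these bounds over $l$ is at most $C\eta E_{ij}$. Hence
\[
\Dc G_{ij}\ge K'_{ij}+\sum_kG_{ik}G_{jk}\,\Dc v_k-C\eta E_{ij}.
\]
We now use \eqref{Dv}. The terms $k=i,j$ are $O(\eta)H_{ij}$, because $G_{ii}$ and $G_{jj}$ are $O(\eta)$. Thus
\begin{equation}\label{DG}
\Dc G_{ij}\ge(\sqrt\eta-C\eta)E_{ij}+\sum_{k\ne i,j}(1-x_k)\tilde c_ks_k^2G_{ik}G_{jk}.
\end{equation}
The product rule for $\Dc$ is
\[
\Dc(fg)=f\Dc g+g\Dc f-\sum_{l\ne i,j}(1-x_l)\tilde q_l\,D_lf\,D_lg .
\]
With \eqref{small}, \eqref{lip} and \eqref{Ds}, it gives $(\Dc+\tilde q_i+\tilde q_j)(s_is_j)=O(\eta)$. Moreover $|D_l(s_is_j)|\le C\eta$, and the resolvent identity gives $\sum_l(1-x_l)|D_lG_{ij}|\le C(H^2)_{ij}$. A second application of the product rule, together with \eqref{DG}, shows that
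\begin{equation}\label{super}
(\Dc+\tilde q_i+\tilde q_j)\bar V_{ij}\ge\sum_{k\ne i,j}(1-x_k)\tilde c_k\bar V_{ik}\bar V_{jk}+\big(\sqrt\eta/C-C\eta\big)E_{ij}.
\end{equation}
The last term is nonnegative for small $\eta$.

\medskip\noindent\textbf{Step 4: Comparison.}
Let $Z(t)$ be the maximum of $(|V_{ij}|-\bar V_{ij})^+$ over $i\ne j$ and $x\in F_{ij}$. At $t=0$ we have $s_k=1$, $v=0$ and $G=\Gamma$, so $Z(0)=0$. If $x\in F_{ij}$ and $x_k=0$, then $x\in F_{ik}\cap F_{jk}$, and
\[
|V_{ik}V_{jk}|-\bar V_{ik}\bar V_{jk}\le(A_{jk}+H_{ik})Z .
\]
By \eqref{V} and \eqref{super}, $(\Dc+\tilde q_i+\tilde q_j)(\pm V_{ij}-\bar V_{ij})\le CZ$. Lemma \ref{mp} gives $Z(t)\le C\int_0^tZ$, so $Z=0$. Hence $A\le H(t^*)$ and $\|A\|\le R_0$.
\end{proof}

\section{Below the threshold: analyticity of the value function}

We now consider the claim $z\xi$ and write $Y(t,x,z)$ and $U_j(t,x,z)$. As solutions of an analytic differential system, these functions are real analytic in $z\in\R$. We need a radius of convergence that does not depend on $n$. The maximum principle is not available for complex $z$, so we estimate all the derivatives at real points.

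Fix $z_0\in[0,1]$. An \emph{index} is a pair $a=(\Lambda,k)$, where $\Lambda$ is a set of names and $k\ge0$. Its order is $|a|=|\Lambda|+k$. Two indices can be added when their sets are disjoint. For a function $f(x,z)$ we put
\[
\partial^af(x)=\frac1{k!}D_\Lambda\partial_z^kf(x,z_0),\qquad|f|_a=\max_x|\partial^af(x)| .
\]
By compactness, there is $\kappa_0>0$ such that the functions $h$, $\theta\in\Theta$, are holomorphic and uniformly bounded on the complex $2\kappa_0$-neighbourhood of $\mathcal I$. The following chain rule is proved in the Appendix.

\begin{Lemma}\label{chain}
There is a constant $C_0$ such that, for $|a|\ge1$ and every name $l$,
\[
\partial^a[h_l(U_l)]=\bar q\,\partial^aU_l+\mathrm{Rem},\qquad|\mathrm{Rem}|\le\sum_{\ell\ge2}C_0^\ell\sum_{\substack{a_1+\dots+a_\ell=a\\|a_1|,\dots,|a_\ell|\ge1}}|U_l|_{a_1}\cdots|U_l|_{a_\ell},
\]
where $\bar q=\bar q(a,l,t,x)$ is nonnegative.
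\end{Lemma}

\begin{Proposition}\label{analytic}
There are constants $\rho\in(0,1)$ and $C$ with the following property. Let $\xi$ be any book, and suppose that $\|A(T)\|\le R$ for the claim $z_0\xi$. Then for all $t\le T$ and all $x$, the functions $U_j(t,x,\cdot)$ and $Y(t,x,\cdot)$ extend holomorphically to the closed disc $|z-z_0|\le\rho$. On this disc, $|U_j|\le C$ and $|Y|\le Cn$.
\end{Proposition}

\begin{proof}
For $d\ge1$, put $m_d(t)=\max_j\sum_{|a|=d}|U_j(t)|_a$. Since $U_j(0)=zD_j\xi$, we have $m_d(0)\le C$, and $m_d(0)=0$ for $d>r$. We use the formal series
\[
\Mc(t,y)=\sum_{d\ge1}m_d(t)y^d,\qquad\Psi(y)=\sum_{\ell\ge2}\ell\,C_0^\ell\,y^{\ell-1},
\]
and write $[y^d]$ for the coefficient of $y^d$.

\medskip\noindent\textbf{Step 1: An inequality for $m_d$.}
Let $a=(\Lambda,k)$ have order $d$. We may assume that $j\notin\Lambda$, since otherwise $\partial^aU_j=0$. Put $a^+=(\Lambda\cup\{j\},k)$, and let $a^+-l$ be the index obtained by removing the name $l$. By \eqref{hjb}, the function $f=\partial^aU_j=\partial^{a^+}Y$ satisfies
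\begin{equation}\label{high}
\partial_tf=\sum_{l\notin\Lambda\cup\{j\}}(1-x_l)\,\partial^{a^+}[h_l(U_l)]-\sum_{l\in\Lambda}\partial^{a^+-l}[h_l(U_l)]-\partial^a[h_j(U_j)] .
\end{equation}
We apply Lemma \ref{chain} to each term. The leading terms have the form $(1-x_l)\bar qD_lf$ or $-\bar qf$, with $\bar q\ge0$. By Lemma \ref{mp}, only the remainders can increase $\max_x|f|$.

We sum the remainders over all $a$ of order $d$. In each product that comes from one of the two sums in \eqref{high}, exactly one factor has an index containing $j$. This factor absorbs the summation over $l$. Indeed, exchanging the roles of $j$ and $l$ gives
\begin{equation}\label{exchange}
\sum_l\ \sum_{a_1\ni j,\ |a_1|=d_1}|U_l|_{a_1}=\sum_{|(\Lambda',k')|=d_1}|\Lambda'|\,|U_j|_{(\Lambda',k')}\le d_1m_{d_1}.
\end{equation}
Any other factor, summed over its indices of order $d'$, gives at most $m_{d'}$. The factor containing $j$ has $\ell$ possible positions. So the first sum in \eqref{high} contributes at most $[y^{d+1}]\,y\,\partial_y\Mc\,\Psi(\Mc)$. The second sum contributes at most $[y^d]\,y\,\partial_y\Mc\,\Psi(\Mc)$. The last term contributes at most $[y^d]\sum_{\ell\ge2}C_0^\ell\Mc^\ell$, which is no larger than the previous bound. Therefore
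\begin{equation}\label{md}
m_d(t)\le m_d(0)+\int_0^t[y^d]\big\{(1+2y)\,\partial_y\Mc\,\Psi(\Mc)\big\}\,dt' .
\end{equation}
Since $\Psi(0)=0$, the integrand involves only $m_1,\dots,m_d$.

For $d=1$, only the first sum in \eqref{high} has a remainder, and it has two factors of order one. When $d_1=1$, the sum in \eqref{exchange} is at most $\|A(T)\|\le R$. Hence $m_1(t)\le m_1(0)+2C_0^2R\int_0^tm_1$. So $m_1\le m^*$ for a constant $m^*$. This is the only use of the hypothesis.

\medskip\noindent\textbf{Step 2: The higher orders.}
For $d\ge2$, let $\bar m_d(t)$ be the right-hand side of \eqref{md}. Fix $d_0\ge2$ and put $\Sigma(t,y)=\sum_{d=2}^{d_0}\bar m_d(t)y^d$. All the series have nonnegative coefficients. Removing the term of order one, we get
\[
\partial_t\Sigma\le(1+2y)(m^*+\partial_y\Sigma)\,\Psi(m^*y+\Sigma)-(m^*)^2\Psi'(0)\,y .
\]
Note that $2\Sigma\le y\,\partial_y\Sigma$. Hence there are constants $y_1>0$ and $C_1$, independent of $d_0$, such that
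\[
\partial_t\Sigma\le C_1\big(y^2+y\,\partial_y\Sigma\big)\qquad\text{whenever }\Sigma\le y\le y_1 .
\]
Let $y(t)=y_0e^{-2C_1t}$ with $y_0\le\min(y_1,1)$, and let $Z(t)=\Sigma(t,y(t))/y(t)$. As long as $Z\le1$,
\[
Z'\le C_1y+C_1\partial_y\Sigma-2C_1\big(\partial_y\Sigma-\Sigma/y\big)\le C_1y_0 .
\]
Also $Z(0)\le Cy_0$. For a small constant $y_0$ we obtain $Z<1$ on $[0,T]$. Thus $m_d(t)\le y(\bar T)^{1-d}$ for all $d\ge2$.

\medskip\noindent\textbf{Step 3: Conclusion.}
The $d$-th Taylor coefficient of $U_j(t,x,\cdot)$ at $z_0$ is bounded by $m_d(t)$. For a small constant $\rho$, the Taylor series converges on $|z-z_0|\le2\rho$, and its sum stays within $\kappa_0$ of $\mathcal I$. The formula $Y=z\xi+\int_0^t\sum_k(1-x_k)h_k(U_k)\,dt'$ then extends $Y$. Since $|\xi|\le bn$, it gives $|Y|\le Cn$.
\end{proof}

\section{Indifference pricing below the threshold}

The input of the pricing problem consists of the coefficients $\theta_j$, the maturity $T$, the tables of the contracts $\xi_e$, and an accuracy $\varepsilon\in(0,1/2]$. All these numbers are rational. Running times are given up to a factor polynomial in the length of the input.

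\begin{Theorem}[Approximation of the indifference price]\label{algo}
Fix $\Theta,\bar T,r,b$ and $\alpha_0<1$. There are constants $\eta_0>0$ and $C$, and a deterministic algorithm, with the following property. Let $\xi$ be a book of degree $\Delta$ that satisfies one of the conditions
\begin{itemize}
\item[(a)] $\alpha(\xi)\le\alpha_0$ and $\eta(\xi)\le\eta_0$;
\item[(b)] all the $\beta_j$ are nonzero and $\bar\alpha(\xi)\le\alpha_0$.
\end{itemize}
Then the algorithm computes $p(\xi)$ with absolute error at most $\varepsilon$ in time $(n/\varepsilon)^{C\log\Delta}$.
\end{Theorem}

\begin{proof}
\textbf{Step 1: Interpolation.}
For every $z_0\in[0,1]$, the book $z_0\xi$ satisfies the same condition as $\xi$. So Propositions \ref{key} and \ref{analytic} apply at every $z_0$. The extensions agree on the real axis, and hence on the intersections of the discs. Thus $f(z)=p(z\xi)$ is holomorphic on the $\rho$-neighbourhood $\mathcal O$ of $[0,1]$, with $|f|\le Cn$. We may take $\rho$ rational.

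There are $\omega>1$ and a real polynomial $\psi$, depending only on $\rho$, such that $\psi(0)=0$, $\psi(1)=1$, and $\psi$ maps the disc $|z|\le\omega$ into $\mathcal O$ \cite[Lemma 2.2.3]{Ba}. After a small perturbation, $\psi$ has rational coefficients. By Cauchy's inequality, the $k$-th Taylor coefficient of $f\circ\psi$ at $0$ is at most $Cn\omega^{-k}$. Choose $m=\lceil C\log(n/\varepsilon)\rceil$ with $C\ge1$ large. The sum of the coefficients of order at most $m$ is then within $\varepsilon/2$ of $f(1)=p(\xi)$.

Since $\psi(0)=0$, this sum is a linear combination of the Taylor coefficients $f_1,\dots,f_m$ of $f$ at $0$. Its weights are explicit and bounded by $C^m$. It remains to compute these coefficients within $e^{-Cm}$.

\medskip\noindent\textbf{Step 2: Reduction to small books.}
For $\Fc\subset\Ec$, put
\[
f_\Fc(z)=p\Big(z\sum_{e\in\Fc}\xi_e\Big),\qquad\hat f_\Fc=\sum_{\Fc'\subset\Fc}(-1)^{|\Fc\setminus\Fc'|}f_{\Fc'} .
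\]
By M\"obius inversion, $f=\sum_\Fc\hat f_\Fc$. If each contract is given its own multiplier $z_e$, then $\hat f_\Fc$ is real analytic in $(z_e)_{e\in\Fc}$ and vanishes as soon as one $z_e$ does. Hence $\hat f_\Fc$ has a zero of order at least $|\Fc|$ at $z=0$.

Call two contracts adjacent if they share a name. If $\Fc$ is not connected, then $\hat f_\Fc=0$ by \eqref{add}. So only connected families of at most $m$ contracts contribute to $f_1,\dots,f_m$. Such a family is the range of a walk of length at most $2m$, in a graph with at most $n\Delta$ vertices and degree at most $r\Delta$. These families and their subfamilies can therefore be listed in time $\Delta^{Cm}$. It now suffices to compute the first $m$ coefficients of $f_\Fc$ within $\Delta^{-Cm}$ when $|\Fc|\le m$.

\medskip\noindent\textbf{Step 3: Pricing the small books.}
For the zero claim, $A=0$. So Proposition \ref{analytic} applies at $z_0=0$ to every book, and $|f_\Fc|\le Cn$ on $|z|\le\rho$. Interpolate $f_\Fc$ at $\ell+1$ equally spaced points of $[0,\rho/4]$. On the disc $|z|\le\rho/4$, Hermite's formula bounds the error by $Cn(2/3)^\ell$, and the Lagrange polynomials are bounded by $C^\ell$. By Cauchy's inequality, it suffices to take $\ell=O(m\log\Delta)$ and to know the $\ell+1$ values within $e^{-C\ell}$.

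Each value is the price of a real claim on at most $rm$ names. For this claim, \eqref{hjb} has at most $2^{rm}$ equations. Within distance $1$ of the solution, its right-hand side is bounded by $Cm$ and is $Cm$-Lipschitz for the supremum norm. Euler's scheme with step $\delta$ and rounding errors $\delta^2$ per step therefore has error at most $e^{Cm}\delta$. The functions $h_j$ are evaluated by bisection on $q$. We take $\delta$ of order $e^{-C\ell}$. The total time is $e^{O(\ell)}=(n/\varepsilon)^{O(\log\Delta)}$.
\end{proof}

The same expansion shows that the optimal hedge is local. Say that a contract is \emph{within distance $m$} of the name $j$ if it belongs to a connected family of at most $m$ contracts, one of which involves $j$.

\begin{Corollary}[Locality of the optimal strategy]
Consider two books in the same market, with the same maturity, that satisfy (a) or (b). Suppose that they have the same contracts within distance $m$ of $j$. Then their optimal positions $\hat\pi^j$ differ by at most $C\omega^{-m}$, at every date and in every default state.
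\end{Corollary}

\begin{proof}
By separation of variables, $U_j$ depends only on the connected component of the book that involves $j$. Apply Step 2 to $U_j(t,x,z)$ in place of $f$. Its Taylor coefficients of order at most $m$ depend only on the contracts within distance $m$ of $j$. The difference of the two functions $U_j(t,x,\psi(\cdot))$ thus has a zero of order at least $m+1$ at $0$, and it is bounded by $C$ on $|z|\le\omega$. Its value at $1$ is at most $C\omega^{-m}$. Finally, $\hat\pi^j$ is a Lipschitz function of $U_j\in\mathcal I$.
\end{proof}

\section{Indifference pricing above the threshold}

We now show that, unless $\mathrm P=\mathrm{NP}$, the threshold $1$ in Theorem \ref{algo} cannot be raised for any rational choice of the coefficients.

\begin{Theorem}[Hardness of the indifference price]\label{hard}
Let $\theta\in\Theta$ be rational and let $\alpha_1>1$. There are $b$ and a rational maturity $T\le\bar T$ such that, for every $\eta>0$, there exist $\Delta$ and $c_0>0$ for which the following problem is NP-hard. The input is a book of degree $\Delta$ on $n$ names with coefficients $\theta$, with $r=2$, gross exposures at most $b$, $\alpha(\xi)\le\alpha_1$ and $\eta(\xi)\le\eta$. The task is to compute $p(\xi)$ within $c_0n$.
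\end{Theorem}

We use the following consequence of \cite{AK} and the PCP theorem \cite{ALMSS}. For some $\delta_0>0$, it is NP-hard to approximate the size of a maximum cut within $\delta_0|\Vc|$, for graphs of maximal degree three with vertex set $\Vc$.

We first give a dual formula for the price. All the names have coefficients $\theta$, and we write $P(\phi)=P(T,\phi)$. Let $\Q$ be a law under which the surviving names default with positive intensities $q_j(t,N_{t^-})$, continuous in $t$. Let $M^j$ be the $\Q$-compensated martingale of $N^j$. With $h^*(q)=\sup_u\{h(u)-qu\}$, put
\[
\mathcal C_j=\int_0^T(1-N^j_t)\,h^*(q_j)\,dt+u(T,0).
\]

\begin{Lemma}\label{dual}
We have $p(\xi)=\min_\Q\E_\Q[\xi+\sum_j\mathcal C_j]$. Moreover, on every path and for all $\phi\in\R$ simultaneously,
\begin{equation}\label{path}
\mathcal C_j\ge P(\phi)-\phi N^j_T+\int_0^Tu(T-t,\phi)\,dM^j_t .
\end{equation}
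If $q_j=h'(u(T-t,\phi))$, then equality holds in \eqref{path} and $\Q(N^j_T=1)=P'(\phi)$.
\end{Lemma}

\begin{proof}
By Dynkin's formula and \eqref{hjb},
\[
Y^\xi(T,0)=\E_\Q\Big[\xi+\sum_j\int_0^T(1-N^j_t)\big(h(U_j)-q_jU_j\big)dt\Big].
\]
We have $h(U_j)-q_jU_j\le h^*(q_j)$, with equality for $q_j=h'(U_j)$. Since $Y^0(T,0)=-nu(T,0)$, the first formula follows.

Next, $\tilde u(t)=u(T-t,\phi)$ satisfies $\tilde u'=h(\tilde u)$. Hence
\[
d\big((1-N^j)\tilde u\big)=(1-N^j)\big(h(\tilde u)-q_j\tilde u\big)dt-\tilde u\,dM^j,
\]
where all the integrals are Stieltjes integrals. Integrating gives \eqref{path} and its equality case. In that case the survival probability is $s(T,\phi)=1-P'(\phi)$, by \eqref{sw}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
In this proof the constants $C$ depend only on $\theta$, $\bar T$ and $\alpha_1$.

\medskip\noindent\textbf{Step 1: A block with two phases.}
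Choose $a$ with $1<a\chi<\alpha_1$. By the definition of $\chi$, there is a rational $T\le\bar T$ for which $P(\phi)+\phi^2/2a$ is not convex. This function grows quadratically, since $0<P'<1$. So some supporting line touches its graph at two points. Hence, for some $\kappa$, the function
\[
F(\phi)=P(\phi)+\frac{(\phi-\kappa)^2}{2a}
\]
attains its minimum $F^*$ at more than one point. Let $\phi_-<\phi_+$ be the smallest and the largest minimizer. Put $g(m)=\kappa m-am^2/2$. Then
\begin{equation}\label{gF}
g(m)+P(\phi)-\phi m=F(\phi)\qquad\text{when }\phi=g'(m)=\kappa-am .
\end{equation}
With $m_\pm=P'(\phi_\pm)$, the equation $F'(\phi_\pm)=0$ reads $\phi_\pm=g'(m_\pm)$. Let $y(\cdot)$ be the affine function with $y(\phi_\pm)=\pm1$.

\medskip\noindent\textbf{Step 2: The book.}
Take a graph of maximal degree three. Attach a block of $L$ names to each vertex $\nu\in\Vc$, so that $n=L|\Vc|$. Let $\bar x_\nu$ be the fraction of defaults in the block. Put $\Phi_\nu=g'(\bar x_\nu)\in[\kappa-a,\kappa]$ and $y_\nu=y(\Phi_\nu)$. For $\delta\in(0,1)$, define
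\[
\xi=L\sum_\nu g(\bar x_\nu)+L\delta\sum_{\nu\sim\nu'}y_\nu y_{\nu'},
\]
where the second sum runs over the edges. Up to an additive constant, $\xi$ is a sum of contracts on one or two names. Its degree is at most $4L$, and its gross exposures are at most $C$. The cross exposures are $a/L$ inside a block, at most $C\delta/L$ between adjacent blocks, and zero otherwise. Thus $\alpha(\xi)\le(a+C\delta)\chi$ and $\eta(\xi)\le C/L$.

Let $\mathcal H$ be the minimum of $\sum_{\nu\sim\nu'}y_\nu y_{\nu'}$ over $[-1,1]^\Vc$. The sum is affine in each variable, so the minimum is attained at some $y^*\in\{-1,1\}^\Vc$. It equals the number of edges minus twice the size of a maximum cut.

\medskip\noindent\textbf{Step 3: Upper bound on the price.}
Give the names of the block $\nu$ the deterministic intensity $h'(u(T-t,\phi_\pm))$, where the sign is that of $y^*_\nu$. The names are then independent, $\E_\Q[\bar x_\nu]=m_\pm$, and $\E_\Q[y_\nu]=y^*_\nu$. Lemma \ref{dual}, the concavity of $g$ and \eqref{gF} give
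\begin{equation}\label{up}
\frac{p(\xi)}n\le F^*+\delta\frac{\mathcal H}{|\Vc|}.
\end{equation}

\medskip\noindent\textbf{Step 4: Lower bound on the price.}
Let $\Q$ be optimal in Lemma \ref{dual}. Since \eqref{path} holds on every path, we may use it in the block $\nu$ with the random terminal value $\phi=\Phi_\nu$. Let $M^\nu$ be the sum of the $M^j$ over the block. Integration by parts bounds the sum of the integrals in \eqref{path} by $C\sup_t|M^\nu_t|$, uniformly in $\phi\in[\kappa-a,\kappa]$. As $[M^\nu]_T\le L$, Doob's inequality gives $\E_\Q\sup_t|M^\nu_t|\le2\sqrt L$. By \eqref{gF},
\[
p(\xi)\ge L\,\E_\Q\Big[\sum_\nu F(\Phi_\nu)+\delta\sum_{\nu\sim\nu'}y_\nu y_{\nu'}\Big]-C|\Vc|\sqrt L .
\]
The $y_\nu$ are bounded. Projecting them on $[-1,1]$, we get
\[
\sum_{\nu\sim\nu'}y_\nu y_{\nu'}\ge\mathcal H-C\sum_\nu\dist(y_\nu,[-1,1]).
\]
Now $F>F^*$ outside $[\phi_-,\phi_+]$. By compactness, as $\delta\to0$,
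\[
\min_{\phi\in[\kappa-a,\kappa]}\big\{F(\phi)-C\delta\dist(y(\phi),[-1,1])\big\}\ge F^*-o(\delta).
\]
The term $o(\delta)$ depends neither on $L$ nor on the graph. Therefore
\begin{equation}\label{low}
\frac{p(\xi)}n\ge F^*+\delta\frac{\mathcal H}{|\Vc|}-o(\delta)-\frac C{\sqrt L}.
\end{equation}

\medskip\noindent\textbf{Step 5: Conclusion.}
Choose $\delta$ so that $(a+C\delta)\chi<\alpha_1$ and $o(\delta)\le c_0:=\delta\delta_0/4$. Then choose $L$ so that $C/L<\eta$ and $C/\sqrt L\le c_0$. The coefficients of the contracts take finitely many values, which do not depend on the graph. We replace these values, $F^*$, and the terms of the additive constant by rational numbers. If these are close enough, the constraints on the book still hold and the total error is at most $c_0n$, because $p$ is $1$-Lipschitz for the supremum norm.

The book is built in polynomial time. By \eqref{up} and \eqref{low}, an approximation of its price within $c_0n$ determines $\mathcal H$ within $4c_0|\Vc|/\delta=\delta_0|\Vc|$. It therefore determines the size of a maximum cut within $\delta_0|\Vc|$.
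\end{proof}

\begin{Remark}
The hard books satisfy $\bar\alpha(\xi)\le\alpha_1\bar\chi/\chi$. By Lemma \ref{chi}, condition (b) is therefore asymptotically sharp as $\sigma/\beta\to0$, with $\lambda$ and $\bar T$ fixed. For a claim in monetary units, $\bar\alpha<1$ reads
\[
\gamma\bar T\max_i\sum_j\frac{\sigma_j^2}{\beta_j^2}\,\|D_iD_j\xi\|_\infty<1 .
\]
We do not know whether the granularity assumption can be removed from condition (a). The critical case $\alpha_0=1$ is also left open.
\end{Remark}

\section{Generalizations}

We extend case (b) of Theorem \ref{algo} in two directions. No sharp threshold is claimed for these extensions.

\subsection{Contracts with coupons}

Suppose that each contract also pays a coupon at a rate $\zeta_e(N_t)$, which depends on the same names as $\xi_e$. Put $\zeta=\sum_e\zeta_e$, and let $p(\xi,\zeta)$ be the price of $\xi(N_T)+\int_0^T\zeta(N_t)dt$. We now require $\sum_{e\ni j}(\|\xi_e\|_\infty+\bar T\|\zeta_e\|_\infty)\le b$, and we define $\bar\alpha$ with
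\[
\Gamma_{ij}=\|D_iD_j\xi\|_\infty+\bar T\|D_iD_j\zeta\|_\infty .
\]

\begin{Proposition}\label{coupon}
Under condition (b), the conclusion of Theorem \ref{algo} holds for $p(\xi,\zeta)$.
\end{Proposition}

\begin{proof}
The verification argument gives \eqref{hjb} with the extra term $\zeta(x)$ on the right-hand side. Lemma \ref{mp}, applied to $\pm U_j$ with $g=|h_j(0)|+\|D_j\zeta\|_\infty$, shows that $U_j\in\mathcal I$. Equation \eqref{V} gains the term $D_iD_j\zeta$, so \eqref{riccati} holds with the new $\Gamma$. This is all that case (b) of Proposition \ref{key} uses.

We multiply both $\xi$ and $\zeta$ by $z$. Equation \eqref{high} gains the term $\partial^{a^+}(z\zeta)$. In \eqref{md}, this adds to $m_d(0)$ a quantity that is at most $C$ and vanishes for $d>r$. Property \eqref{add} still holds, and the rest of the proof is unchanged.
\end{proof}

\subsection{Default contagion}

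Let $\Omega(x)=\sum_{j<k}\omega_{jk}x_jx_k$, where each name interacts with at most $r-1$ others. Suppose that in the state $x$ the default intensity of a surviving name $j$ is $\lambda_je^{D_j\Omega(x)}$. Thus the default of either of the names $j,k$ multiplies the intensity of the other by $e^{\omega_{jk}}$. Put
\[
\zeta(x)=\sum_j(1-x_j)\lambda_j\big(e^{D_j\Omega(x)}-1\big).
\]

\begin{Corollary}
The price of a book $\xi$ in the market with contagion equals $p(\xi-\Omega,\zeta)-p(-\Omega,\zeta)$, where $p$ is the price in the market with independent defaults. If these two books with coupons have degree $\Delta$ and satisfy condition (b), this price is computable within $\varepsilon$ in time $(n/\varepsilon)^{C\log\Delta}$.
\end{Corollary}

\begin{proof}
Replacing $\lambda$ by $\lambda e^\ell$ changes $h(u)$ into $h(u-\ell)+\lambda(e^\ell-1)$. The verification argument of Proposition \ref{verif} applies to these state dependent functions. If $Y$ solves the resulting system, then $Y-\Omega$ solves \eqref{hjb} with the extra term $\zeta$ and the initial value $\xi-\Omega$. This gives the formula. The second claim follows from Proposition \ref{coupon}.
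\end{proof}

\appendix
\section{Proof of Lemma \ref{chain}}

For $a=(\Lambda,k)$, induction on $|\Lambda|$ gives the Leibniz formula
\[
\partial^a(fg)(x)=\sum_{a'+a''=a}\partial^{a'}f(x^{\Lambda\to0})\,\partial^{a''}g(x^{\Lambda\to1}).
\]
Write $U=U_l$ and $h=h_l$. Let $\upsilon$ lie on the boundary of the complex $\kappa_0$-neighbourhood of $\mathcal I$, and put $\mathcal R=(\upsilon-U)^{-1}$. Then $|\mathcal R|\le1/\kappa_0$ at $z=z_0$. Applying the formula to $(\upsilon-U)\mathcal R=1$, we get for $|a|\ge1$
\[
\partial^a\mathcal R(x)=\mathcal R(x^{\Lambda\to0})\sum_{a'+a''=a,\ |a'|\ge1}\partial^{a'}U(x^{\Lambda\to0})\,\partial^{a''}\mathcal R(x^{\Lambda\to1}).
\]
The term $a'=a$ is $\mathcal R(x^{\Lambda\to0})\mathcal R(x^{\Lambda\to1})\partial^aU(x)$. By induction on $|a|$, the sum of the other terms is bounded by
\[
\sum_{\ell\ge2}\kappa_0^{-\ell-1}\sum_{\substack{a_1+\dots+a_\ell=a\\|a_1|,\dots,|a_\ell|\ge1}}|U|_{a_1}\cdots|U|_{a_\ell}.
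\]
We insert this in Cauchy's formula $h(U)=\frac1{2\pi i}\oint h(\upsilon)\mathcal R\,d\upsilon$. The coefficient of $\partial^aU$ is
\[
\bar q=\frac1{2\pi i}\oint\frac{h(\upsilon)\,d\upsilon}{(\upsilon-U(x^{\Lambda\to0}))(\upsilon-U(x^{\Lambda\to1}))}.
\]
This is the divided difference of $h$ at two real points, or its derivative if the points coincide. It is nonnegative because $h$ is increasing. The remainder has the stated bound. \qed

\begin{thebibliography}{99}\small

\bibitem{AK} Alimonti P. and V. Kann (2000): Some APX-completeness results for cubic graphs, \emph{Theoret. Comput. Sci.}, 237, 123--134.

\bibitem{ALMSS} Arora S., Lund C., Motwani R., Sudan M. and M. Szegedy (1998): Proof verification and the hardness of approximation problems, \emph{J. ACM}, 45, 501--555.

\bibitem{BaBe} Bardos C. and S. Benachour (1977): Domaine d'analycit\'e des solutions de l'\'equation d'Euler dans un ouvert de $\R^n$, \emph{Ann. Scuola Norm. Sup. Pisa}, 4, 647--687.

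\bibitem{Ba} Barvinok A. (2016): \emph{Combinatorics and Complexity of Partition Functions}, Springer.

\bibitem{BB} Barvinok A. and N. Barvinok (2021): More on zeros and approximation of the Ising partition function, \emph{Forum Math. Sigma}, 9, e46.

\bibitem{Be} Becherer D. (2006): Bounded solutions to backward SDE's with jumps for utility optimization and indifference hedging, \emph{Ann. Appl. Probab.}, 16, 2027--2054.

\bibitem{BK} Brydges D. and T. Kennedy (1987): Mayer expansions and the Hamilton--Jacobi equation, \emph{J. Stat. Phys.}, 48, 19--49.

\bibitem{Do} Dobrushin R. (1968): The description of a random field by means of conditional probabilities and conditions of its regularity, \emph{Theory Probab. Appl.}, 13, 197--224.

\bibitem{GKK} Galanis A., Kalavasis A. and A. Kandiros (2024): On sampling from Ising models with spectral constraints, \emph{Proceedings of APPROX/RANDOM}.

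\bibitem{HN} Hodges S. and A. Neuberger (1989): Optimal replication of contingent claims under transaction costs, \emph{Rev. Futures Markets}, 8, 222--239.

\bibitem{HJK} Hutzenthaler M., Jentzen A. and T. Kruse (2019): Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities, arXiv:1912.02571.

\bibitem{HJW} Hutzenthaler M., Jentzen A. and P. von Wurstemberger (2019): Overcoming the curse of dimensionality in the approximative pricing of financial derivatives with default risks, arXiv:1903.05985.

\bibitem{JL} Jackson J. and D. Lacker (2025): Approximately optimal distributed stochastic controls beyond the mean field setting, \emph{Ann. Appl. Probab.}, 35.

\bibitem{JKP} Jiao Y., Kharroubi I. and H. Pham (2013): Optimal investment under multiple defaults risk: a BSDE-decomposition approach, \emph{Ann. Appl. Probab.}, 23, 455--491.

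\bibitem{LQ} Lim T. and M.-C. Quenez (2008): Exponential utility maximization and indifference price in an incomplete market with defaults, arXiv:0811.4715.

\bibitem{Mo} Morlais M.-A. (2009): Utility maximization in a jump market model, \emph{Stochastics}, 81, 1--27.

\bibitem{PR} Patel V. and G. Regts (2017): Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials, \emph{SIAM J. Comput.}, 46, 1893--1919.

\bibitem{SST} Sinclair A., Srivastava P. and M. Thurley (2014): Approximation algorithms for two-state anti-ferromagnetic spin systems on bounded degree graphs, \emph{J. Stat. Phys.}, 155, 666--686.

\bibitem{SZ} Sircar R. and T. Zariphopoulou (2010): Utility valuation of multi-name credit derivatives and application to CDOs, \emph{Quant. Finance}, 10, 195--208.

\bibitem{SS} Sly A. and N. Sun (2014): Counting in two-spin models on $d$-regular graphs, \emph{Ann. Probab.}, 42, 2383--2416.

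\bibitem{SW} Syed Y. and G. Wang (2023): Optimal randomized multilevel Monte Carlo for repeatedly nested expectations, \emph{Proceedings of ICML}, PMLR 202; arXiv:2301.04095.

\bibitem{We} Weitz D. (2006): Counting independent sets up to the tree threshold, \emph{Proceedings of STOC}, 140--149.

\end{thebibliography}

\end{document}
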